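\documentclass[leqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\sq}{^{\otimes2}}
\newcommand{\light}{j\,\mathrm{light}}
\newcommand{\heavy}{j\,\mathrm{heavy}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title[Coping with empty columns]{Coping with empty columns: Efficient adjusted estimators for sparse contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
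\keywords{contingency table; known marginal; post-stratification; empirical Bayes; local asymptotic minimax.}

\begin{abstract}
In a fixed contingency table, knowing the column marginal reduces the asymptotic covariance for estimating the row marginal to a conditional covariance. We determine what can be gained when the number of columns and their probabilities depend on the sample size in an arbitrary way. An explicit, exactly unbiased estimator is shown to satisfy a central limit theorem uniformly over all tables with a given number of rows. Its covariance is the value of a penalized prediction problem, can be estimated consistently, and attains the local asymptotic minimax bound with the exact constant. As consequences, we characterize the marginals for which the classical limit remains attainable and show that linear shrinkage of the column frequencies is in general inefficient.
\end{abstract}
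\maketitle

\section{Introduction}

Registers and official statistics often provide the joint distribution of several characteristics, such as region, age and type of vehicle. A smaller study can use this distribution to improve its estimates for a further categorical variable. Crossing more characteristics explains more of that variable, but it soon produces about as many categories as there are observations. The resulting table has many columns with one entry, two entries or none.

Niebuhr and Trabs (2016, Theorem~3.4) consider a fixed table and rescale each column to its known probability. They prove that this lowers the asymptotic covariance of the estimated row marginal from the multinomial covariance $\Sigma$ to the average conditional covariance $\Gamma$. With $J$ columns and $n$ observations, however, empty columns can cause a bias of order $J/n$. This matters as soon as $J$ is of order $\sqrt n$. One would therefore like to know which part of the gain $\Sigma-\Gamma$ survives in a large table, and how to obtain it.

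We answer both questions without any condition on the columns. The proposed estimator is unbiased at every sample size and asymptotically normal uniformly over all tables with a given number of rows. Its asymptotic covariance lies between $\Gamma$ and $\Sigma$ and equals $\Gamma$ for a fixed table. A matching local minimax bound holds for all estimators, biased or not. The results cover $J\asymp n$, $J\gg n$, and tables which contain columns of all sizes at once. In sparse tables the optimal covariance is not a function of $\Sigma$ and $\Gamma$: it depends on the whole distribution of the conditional laws across the columns.

Rescaling the columns is known as post-stratification (Holt and Smith, 1979). Efficiency under known marginals for a fixed law is studied by Bickel, Ritov and Wellner (1991). Non-asymptotic results for iterated rescaling are due to Albertus and Berthet (2019) and Liu et al.\ (2024); the main bound of the latter requires $n$ to be at least of order $J^3$. For related problems with many categories, Li, Munos and Szepesv\'ari (2015) and Zeng et al.\ (2024) study minimax rates. In our problem the rate is $n^{-1/2}$ for every $J$, so only constants can express the gain. Angrist and Hahn (2004) use asymptotics with many small cells to compare linear estimators of treatment effects. Greenshtein and Ritov (2021) handle empty strata by nonparametric maximum likelihood and prove consistency in a model with unknown sampling intensities. Hern\'andez (2026) compares linear and nonlinear rules for prediction within sparse categories.

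The closest earlier result is that of Zhang (2005) on sums of i.i.d.\ latent variables. It applies to our problem if the conditional laws are drawn independently from a prior and the column sizes are i.i.d.\ Poisson. His Theorem~2.3 then characterizes efficient estimators through a best unbiased function of a column. His Theorem~2.4 attains the bound under the assumptions that this function can be estimated consistently and that an equicontinuity condition holds. Our lower bound rests on the same principle. What we add is an explicit form of the bound, an estimator which attains it without such assumptions, and a theory that is uniform over deterministic tables with arbitrary column probabilities under multinomial sampling. The construction uses three known devices: the Poisson identity of Robbins (1956) and Chen (1975), control variates fitted by least squares (Assaraf and Caffarel, 1999; Portier and Segers, 2019), and leave-one-out adjustment (Wu and Gagnon-Bartsch, 2018).

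Section~\ref{sec:one} introduces the bound for a single column. The estimator and the main theorems follow in Section~\ref{sec:tables}. Section~\ref{sec:num} gives some numerical values, Section~\ref{sec:concl} discusses the scope of the results, and Section~\ref{sec:proofs} contains the proofs.

\section{A single column}\label{sec:one}

The number $I\ge2$ of rows is fixed throughout. Let $\Delta\subset\R^I$ be the probability simplex with vertices $e_1,\dots,e_I$, and let $\mathcal P$ be the set of probability measures on $\Delta$ with the weak topology. We write $x\sq=xx^\top$, $\Sigma(x)=\diag(x)-x\sq$ and $|z|=\sum_iz_i$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. Inequalities between symmetric matrices refer to the positive semi-definite order.

A column with expected size $\la\ge0$ and conditional law $\theta\in\Delta$ is modeled in this section by a vector $Z$ of independent Poisson counts with means $\la\theta_i$. Because $\la$ is known, $Z$ is not the only unbiased estimator of $\la\theta$. For a function $m$ on $\N_0^I$ put
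\[
S_\la m(z)=\sum_{i=1}^Iz_i\,m(z-e_i)-\la m(z),\qquad
D_\theta m(z)=\sum_{i=1}^I\theta_i\big(m(z+e_i)-m(z)\big).
\]
The next lemma is a form of the isometry for Poisson integrals, cf.\ Last (2016).

\begin{lemma}\label{lem:var}
If $m\colon\N_0^I\to\R^I$ grows at most polynomially, then $Z-S_\la m(Z)$ has mean $\la\theta$ and covariance $\la Q(\la,\theta,m)$, where
\begin{equation}\label{eq:Q}
Q(\la,\theta,m)=\Sigma(\theta)+\E\big[(\theta-m(Z))\sq+\la\,(D_\theta m(Z))\sq\big].
\end{equation}
\end{lemma}

Thus $m$ acts as a predictor of $\theta$. It is charged for its error and also for its sensitivity to one additional observation.

Suppose that the same $m$ has to serve many columns whose conditional laws are distributed according to $\pi\in\mathcal P$. Let $\Theta\sim\pi$, let $Z$ be as above given $\Theta=\theta$, and set
\[
\mu_\pi=\E[\Theta],\qquad\Gamma(\pi)=\E[\Sigma(\Theta)],\qquad Q(\la,\pi,m)=\E[Q(\la,\Theta,m)].
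\]
We define a symmetric matrix $v(\la,\pi)$ by
\begin{equation}\label{eq:v}
c^\top v(\la,\pi)c=\inf\big\{c^\top Q(\la,\pi,m)c:\ m\text{ has finite support}\big\},\qquad c\in\R^I,
\end{equation}
and put $v(\infty,\pi)=\Gamma(\pi)$. The right-hand side of \eqref{eq:v} is indeed a quadratic form. Apart from $c^\top\Gamma(\pi)c$, it is the squared $L^2$-distance of $(c^\top\Theta,0)$ from the linear space of all pairs $(f(Z),\sqrt\la D_\Theta f(Z))$ with real, finitely supported $f$. Minimizing coordinate by coordinate also gives $\tr v=\inf_m\tr Q$.

\begin{lemma}\label{lem:cont}
The function $v$ is continuous on the compact space $[0,\infty]\times\mathcal P$ and concave in $\pi$. Moreover,
\[
\Gamma(\pi)\le v(\la,\pi)\le\Sigma(\mu_\pi)=v(0,\pi),\qquad
\tr\big(v(\la,\pi)-\Gamma(\pi)\big)\le\min(1,2/\la).
\]
\end{lemma}

The usual remedy for small columns is to shrink their relative frequencies linearly, as in random effects models or credibility theory (B\"uhlmann, 1967). With $N=|Z|$ and $0/0=0$, the unbiased rules of this kind are
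\begin{equation}\label{eq:lin}
h_w(Z)=\la\mu_\pi+\la w(N)\Big(\frac ZN-\mu_\pi\Big),\qquad w(0)=0,\quad\E[w(N)]=1.
\end{equation}
Fix $c\in\R^I$, let $\gamma=c^\top\Gamma(\pi)c$ and suppose that $\tau^2=\Var(c^\top\Theta)>0$. Conditioning on $N$ gives
\begin{equation}\label{eq:linvar}
\la^{-1}\E\big[\Var(c^\top h_w(Z)\mid\Theta)\big]=\la\gamma\,\E\big[w(N)^2/N\big]+\la\tau^2\Var(w(N)).
\end{equation}
By the Cauchy--Schwarz inequality this is minimal for $w(k)\propto k/(\gamma+k\tau^2)$, with value
\[
v_{\rm lin}=\la\Big(\E\Big[\frac N{\gamma+N\tau^2}\Big]^{-1}-\tau^2\Big).
\]

\begin{proposition}\label{prop:lin}
Let $0<\la<\infty$ and $\tau^2>0$.
\begin{enumerate}
\item[(i)] We have $c^\top v(\la,\pi)c<\gamma+\tau^2$ and
\[
\gamma+\frac{\la}{e^\la-1}\,\tau^2\le c^\top v(\la,\pi)c\le v_{\rm lin}.
\]
\item[(ii)] The upper bound is attained if $\pi$ is a Dirichlet distribution. If $I=2$ and $\gamma>0$, it is attained for no other $\pi$.
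\item[(iii)] If $\pi$ has finite support and $\gamma>0$, then there is $a>0$ such that, as $\la\to\infty$,
\[
c^\top v(\la,\pi)c=\gamma+O(e^{-a\la}),\qquad\text{whereas}\qquad v_{\rm lin}=\gamma+\gamma/\la+O(\la^{-2}).
\]
\end{enumerate}
\end{proposition}

Part (ii) parallels the characterization of conjugate priors by linear posterior means (Diaconis and Ylvisaker, 1979). Part (iii) describes columns which fall into a few unknown types. There the loss due to sparsity is exponentially small for the best nonlinear rule, but of order $1/\la$ for the best linear one.

\section{Contingency tables}\label{sec:tables}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be i.i.d.\ with law $(p_{ij})$ on $\{1,\dots,I\}\times\{1,\dots,J\}$. We call this law the table. Its column probabilities $q_j=p_{\cdot j}>0$ are known. Write
\[
\theta_j=(p_{ij}/q_j)_{i\le I},\qquad\la_j=nq_j,\qquad Z_j=\sum_{t=1}^ne_{X_t}\one_{\{Y_t=j\}}.
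\]
The target is the row marginal $\mu=\sum_jq_j\theta_j$. The two covariances compared by Niebuhr and Trabs (2016) are
\[
\Sigma=\Sigma(\mu)\qquad\text{and}\qquad\Gamma=\sum_jq_j\Sigma(\theta_j).
\]
From now on the table, including $J$, may depend on $n$.

The rescaled estimator $\sum_jq_jZ_j/|Z_j|$ loses the mass of the empty columns, which has expectation $\sum_jq_j(1-q_j)^n$. If $J-1\le n/2$ columns have probability $1/n$ each, the loss is of order $J/n$. We shall instead learn a good function $m$ in \eqref{eq:Q} from columns of similar size.

Set $L=\lceil\log n\rceil$ and $\rho=n^{-1/10}$. Column $j$ is called \emph{light} if $\la_j\le L$ and \emph{heavy} otherwise. A light column belongs to the \emph{class} $b(j)=\lfloor L\la_j\rfloor$. Let the coordinates of $\R^d$ be indexed by the pairs $(b,z)$ with $b\in\{0,\dots,L^2\}$, $z\in\N_0^I$ and $|z|\le L^2$. For light $j$, let $\varphi_j(z)\in\R^d$ be the unit vector with index $(b(j),z)$ if $|z|\le L^2$, and zero otherwise. With $W_j=S_{\la_j}\varphi_j$, we solve the ridge regression
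\[
\hat\beta=\operatorname*{arg\,min}_{\beta\in\R^{d\times I}}\ \frac1n\sum_{\light}\big\|Z_j-\beta^\top W_j(Z_j)\big\|^2+\rho\|\beta\|^2.
\]
Let $Z_j^{(t)}$ and $\hat\beta^{(t)}$ be computed without the $t$-th observation, keeping $n$, $L$, $\rho$ and $\la_j$ unchanged. Put
\[
\hat m_j^{(t)}=\begin{cases}(\hat\beta^{(t)})^\top\varphi_j(Z_j^{(t)}),&j\text{ light},\\ Z_j^{(t)}/((n-1)q_j),&j\text{ heavy}.\end{cases}
\]
Our estimator is
\begin{equation}\label{eq:est}
p^*=\frac1n\sum_{t=1}^n\Big(e_{X_t}-\hat m^{(t)}_{Y_t}+\sum_{j=1}^Jq_j\hat m_j^{(t)}\Big).
\end{equation}
Since $Y_t$ is independent of $(\hat m_j^{(t)})_j$, the last two terms cancel in expectation. This proves:

\begin{lemma}\label{lem:bias}
For every table and every $n\ge2$ we have $\E[p^*]=\mu$.
\end{lemma}

For a non-empty class $b$, let $\pi_b\in\mathcal P$ be proportional to $\sum_{j:b(j)=b}q_j\delta_{\theta_j}$. The covariance which replaces $\Gamma$, and its estimator, are
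\begin{align*}
V_n&=\sum_{\light}q_j\,v(\la_j,\pi_{b(j)})+\sum_{\heavy}q_j\Sigma(\theta_j),\\
\hat V_n&=\frac1n\sum_{\light}\Big(\big(Z_j-\hat\beta^\top W_j(Z_j)\big)\sq+\Sigma(Z_j)\Big)+\sum_{\heavy}q_j\Sigma(Z_j/\la_j).
\end{align*}
Let $d_{BL}$ denote the bounded Lipschitz distance.

\begin{theorem}\label{thm:clt}
As $n\to\infty$, uniformly over all $J$ and all $I\times J$ tables,
\[
d_{BL}\big(\mathcal L(\sqrt n(p^*-\mu)),\,\mathcal N(0,V_n)\big)\to0,\qquad n\Cov(p^*)-V_n\to0,
\]
and $\hat V_n-V_n\to0$ in probability.
\end{theorem}

In a fixed table all columns are eventually heavy, so that $V_n=\Gamma$ and we recover the limit of Niebuhr and Trabs (2016). In general, the theorem justifies normal confidence intervals for $c^\top\mu$ whenever $c^\top V_nc$ stays away from zero.

To discuss optimality, we summarize a table by its \emph{profile}
\[
G_n=\sum_jq_j\delta_{(\la_j,\theta_j)},
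\]
a probability measure on $[0,\infty]\times\Delta$. We equip $[0,\infty]$ with the metric $|\arctan\la-\arctan\la'|$. By compactness, every sequence of profiles has a weakly convergent subsequence. All statements below hold along subsequences as well, so assuming convergence excludes nothing. For $(\Lambda,\Theta)\sim G$, let $\pi_\Lambda$ be the conditional law of $\Theta$ given $\Lambda$ and define
\[
V(G)=\E\big[v(\Lambda,\pi_\Lambda)\big].
\]
We consider losses $\ell(x)=\omega(\|x\|_*)$, where $\|\cdot\|_*$ is a seminorm on $\R^I$ and $\omega\ge0$ is continuous, non-decreasing and of at most quadratic growth. Write $\ell[V]=\int\ell\,d\mathcal N(0,V)$.

\begin{theorem}\label{thm:eff}
Let $P_n$ be tables whose profiles converge weakly to $G$.
\begin{enumerate}
\item[(i)] For all $c\in\R^I$ we have $\limsup_nc^\top V_nc\le c^\top V(G)c$. If the columns of each $P_n$ are equiprobable, then $V_n\to V(G)$.
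\item[(ii)] Let $\mathcal U_n(r)$ be the set of tables with the same column marginal as $P_n$ and with profile within $d_{BL}$-distance $r$ of $G$. Then, with the infimum taken over all estimators,
\begin{align*}
&\lim_{r\downarrow0}\liminf_{n\to\infty}\ \inf_{T_n}\sup_{\mathcal U_n(r)}\E\big[\ell(\sqrt n(T_n-\mu))\big]\\
&\qquad=\lim_{r\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal U_n(r)}\E\big[\ell(\sqrt n(p^*-\mu))\big]=\ell[V(G)].
\end{align*}
\end{enumerate}
\end{theorem}

The competitors $T_n$ may depend on $G$ and $\ell$, while $p^*$ uses neither. For equiprobable columns with $n/J\to\la\in[0,\infty]$ and $J^{-1}\sum_j\delta_{\theta_j}\to\pi$, the two theorems say that
\[
\sqrt n(p^*-\mu)\stackrel{\mathcal D}{\to}\mathcal N\big(0,v(\la,\pi)\big)
\]
and that this limit is optimal. For unequal columns, (i) is stated as an inequality because $p^*$ may exploit a dependence of $\theta_j$ on $\la_j$ which is too fine to be visible in $G$.

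We can now say exactly when the classical gain is available.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Every table satisfies $\Gamma\le V_n\le\Sigma$ and $\tr(V_n-\Gamma)\le2\sum_j\min(q_j,1/n)$.
\item[(ii)] We have $V(G)=\E[\Sigma(\Theta)]$ if and only if $\Theta$ is almost surely a function of $\Lambda$ on $\{\Lambda<\infty\}$. If $\Lambda>0$ almost surely, then $V(G)=\Sigma(\E[\Theta])$ if and only if $\Theta$ is almost surely constant.
\item[(iii)] Fix a sequence of column marginals. There are estimators $T_n$ with
\[
d_{BL}\big(\mathcal L(\sqrt n(T_n-\mu)),\mathcal N(0,\Gamma)\big)\to0
\]
uniformly over all tables with these marginals if and only if $\sum_j\min(q_j,1/n)\to0$. In that case $T_n=p^*$ is such an estimator.
\end{enumerate}
\end{corollary}

In particular, the limit $\mathcal N(0,\Gamma)$ extends from fixed $J$ to $J=o(n)$, with no lower bound on the $q_j$. For equiprobable columns it extends no further.

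\section{Numerical illustration}\label{sec:num}

Take $I=2$ and equiprobable columns, and let $\Theta_1$ be uniform on $[0,1]$. For the first row we have $\Sigma_{11}=1/4$, $\gamma=1/6$ and $\tau^2=1/12$. Proposition~\ref{prop:lin}(ii) gives
\[
v(\la,\pi)_{11}=\frac{\la}{12}\,\frac{a_\la}{1-a_\la},\qquad a_\la=\E\Big[\frac2{2+N}\Big]=\frac{2(\la-1+e^{-\la})}{\la^2}.
\]
We compare this with \eqref{eq:linvar} for $w(k)=\one_{\{k\ge1\}}/(1-e^{-\la})$, which weights all non-empty columns equally, as rescaling does. The entries below are evaluations of these formulas, not simulation results.
\[
\begin{array}{l|cccc}
\la=n/J&1&2&5&10\\\hline
\text{no adjustment, }\Sigma_{11}&0.250&0.250&0.250&0.250\\
\text{equal weights}&0.251&0.248&0.219&0.188\\
\text{efficiency bound, }v_{11}&0.232&0.219&0.197&0.183\\
\text{fixed-table value, }\Gamma_{11}&0.167&0.167&0.167&0.167
\end{array}
\]
With two observations per column on average, $37\%$ of the gain $\Sigma_{11}-\Gamma_{11}$ is attainable. Equal weights realize $2\%$ of it.

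\section{Conclusions}\label{sec:concl}

The value of a known marginal in a table with arbitrary columns is given by the penalized prediction problem \eqref{eq:v}. One unbiased estimator attains it in every regime, and its asymptotic covariance never exceeds that of the empirical frequencies.

The results concern a fixed number of rows and an exactly known marginal. We do not give a rate in Theorem~\ref{thm:clt}, and $L$ and $\rho$ were chosen to keep the proof short rather than tuned for small samples. The vector $p^*$ need not lie in $\Delta$. Projecting it onto $\Delta$ cannot increase the Euclidean error, but it may introduce a bias.

\section{Proofs}\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:var}}
The Poisson identity
\begin{equation}\label{eq:mecke}
\E[Z_ig(Z)]=\la\theta_i\E[g(Z+e_i)]
\end{equation}
gives, for real functions $f,g$ of polynomial growth,
\begin{equation}\label{eq:adj}
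\E[g\,S_\la f]=\la\E[f\,D_\theta g].
\end{equation}
Hence $\E[S_\la f]=0$ and $\Cov(c^\top Z,S_\la f)=\la\,c^\top\theta\,\E[f]$. Direct substitution shows $D_\theta S_\la f=f+S_\la D_\theta f$. Applying \eqref{eq:adj} twice, we get
\begin{equation}\label{eq:iso}
\E[(S_\la f)^2]=\la\E[f^2]+\la^2\E[(D_\theta f)^2].
\end{equation}
Take $f=c^\top m$ and use $\Cov(Z)=\la\diag(\theta)$. \qed

\subsection*{Proof of Lemma~\ref{lem:cont}}
Fix $c$. For any real function $f$ on $\N_0^I$ let
\[
\mathcal E(f)=\E\big[(c^\top\Theta-f(Z))^2+\la(D_\Theta f(Z))^2\big]\in[0,\infty].
\]
We first show that the restriction to finite support does not change $\inf\mathcal E$. If $\mathcal E(f)<\infty$, then $\E[f^2]<\infty$. With $\chi_k(z)=(1-|z|/k)_+$ we have
\[
D_\theta(\chi_kf)(z)=\chi_k(z)D_\theta f(z)-k^{-1}\one_{\{|z|<k\}}\sum_i\theta_if(z+e_i).
\]
By Jensen's inequality and \eqref{eq:mecke}, $\la$ times the second moment of the last term is at most $\E[f^2]/k$. Thus $\mathcal E(\chi_kf)\to\mathcal E(f)$.

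We may therefore insert $m=\mu_\pi$ and $m(z)=z/\la$ in \eqref{eq:v}. They give $Q=\Sigma(\mu_\pi)$ and $Q=\Gamma(\pi)+\E[\diag\Theta+\Theta\sq]/\la$, respectively. This proves the stated inequalities and continuity at $\la=\infty$. The event $\{Z=0\}$ shows $\mathcal E(f)\ge e^{-\la}\Var(c^\top\Theta)$, which gives the value and continuity at $\la=0$. For $\la<\infty$, the function $c^\top vc$ is an infimum of continuous functions that are affine in $\pi$. So it is upper semicontinuous and concave in $\pi$.

For lower semicontinuity let $(\la_k,\pi_k)\to(\la,\pi)$ with $0<\la<\infty$. Let $f_k$ minimize the corresponding functional $\mathcal E_k$ up to $1/k$, and pass to a subsequence along which $\mathcal E_k(f_k)$ tends to its lower limit. The probability functions $p_k$ of $Z$ converge pointwise to $p$, and $p_k(z)f_k(z)^2$ is bounded. Along a further subsequence, $f_k(z)\to f(z)$ whenever $p(z)>0$. Put $f(z)=0$ otherwise. If $p(z+e_i)=0$, then
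\[
\E_k\big[\Theta_i|f_k(z+e_i)|\one_{\{Z=z\}}\big]=\frac{z_i+1}{\la_k}\,p_k(z+e_i)|f_k(z+e_i)|\to0.
\]
For $p(z)>0$ we can thus write $D_\Theta f_k(z)=x_k+y_k$, where $x_k\to D_\Theta f(z)$ uniformly in $\Theta$ and $\E_k[|y_k|\one_{\{Z=z\}}]\to0$. The inequality $(x+y)^2\ge x^2-2|x||y|$ and Fatou's lemma for the sum over $z$ yield $\liminf_k\mathcal E_k(f_k)\ge\mathcal E(f)\ge\inf\mathcal E$. \qed

\subsection*{A dual description of $v$}
Let $\psi\colon\Delta\to\R^I$ be bounded and measurable with $\int\psi\,d\pi=0$. Define $s(z)=\E[\psi(\Theta)\mid Z=z]$ and
\[
R(\la)=\la\E[\Cov(\Theta\mid Z)],\qquad K(\la)=\E[\Cov(\Theta,\psi(\Theta)\mid Z)],\qquad F(\la)=\la^{-1}\E[s(Z)\sq].
\]
The law of $(\Theta,Z)$ given $|Z|$ does not depend on $\la$, and $s(0)=0$. Hence the three functions extend continuously to $[0,\infty)$, with $F(0)=\sum_i\mu_{\pi,i}\,s(e_i)\sq$. Let $\Unif$ be the uniform law on $\Delta$.

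\begin{lemma}\label{lem:dual}
If $\la>0$ and $h(Z)$ is square integrable with $\E[h(Z)\mid\Theta]=\la\Theta$, then
\begin{equation}\label{eq:dual}
\la^{-1}\E[\Cov(h\mid\Theta)]=R+K+K^\top-F+\la^{-1}\E\big[(h-\la\E[\Theta\mid Z]-s)\sq\big].
\end{equation}
In particular, $R+K+K^\top-F\le v(\la,\pi)$. If $\pi\ge\eps\,\Unif$ for some $\eps>0$, then for every $\la\in[0,\infty)$ a suitable $\psi$ makes $R+K+K^\top-F$ arbitrarily close to $v(\la,\pi)$.
\end{lemma}

\begin{proof}
Let $h_0=h-\la\E[\Theta\mid Z]$. By orthogonality, $\E[(h-\la\Theta)\sq]=\E[h_0\sq]+\la R$. Moreover $\E[h_0s^\top]=\E[h_0\psi^\top]=\la K$. This proves \eqref{eq:dual}, and the choice $h(z)=z-S_\la m(z)$ gives the inequality.

Now let $\pi\ge\eps\,\Unif$. For $\la=0$ take $\psi(\theta)=\diag(\mu_\pi)\E[\Theta\sq]^{-1}\theta-\mu_\pi$. Then $\E[\psi\Theta^\top]=\Sigma(\mu_\pi)$. Consequently $\psi$ is centered, $s(e_i)=e_i-\mu_\pi$ and $K=F=\Sigma(\mu_\pi)=v(0,\pi)$.

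For $\la>0$ we claim that the functions $S_\la f+\E[\psi(\Theta)\mid Z]$, with real finitely supported $f$ and real bounded $\psi$, are dense in $L^2(Z)$. Granting this, we approximate each coordinate of $Z-\la\E[\Theta\mid Z]$. This vector and $S_\la f$ are centered, so $\psi$ may be centered too. The last term of \eqref{eq:dual} with $h(z)=z-S_\la m(z)$ then becomes arbitrarily small, and the assertion follows from $R+K+K^\top-F\le v\le Q$.

To prove the claim, let $g\in L^2(Z)$ be orthogonal to all $\E[\psi(\Theta)\mid Z]$. We show that $g$ is a limit of functions $S_\la f$. Write $\E_x$ for the expectation under independent Poisson counts with mean vector $x$. Then $\E_{\la\theta}[g]=0$ and $\E_{\la\theta}[g^2]<\infty$ for $\Unif$-almost all $\theta$. The likelihood ratios with respect to one such interior point depend continuously in $L^2$ on the mean vector. Hence $\E_{\la\theta}[g]=0$ for all $\theta\in\Delta$. Recursion over $|z|$ defines a unique function $f$ with $S_\la f=g$, and we show that
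\begin{equation}\label{eq:coerc}
\la\E_{\la\theta}[f^2]\le\E_{\la\theta}[g^2]\qquad\text{for all }\theta\in\Delta.
\end{equation}

We may assume that the right-hand side is finite and, after discarding the coordinates with $\theta_i=0$, that $x=\la\theta$ has positive entries. The Charlier polynomials $C_\alpha$ are defined by the $L^2$-convergent expansion of the likelihood ratio
\[
\prod_ie^{-y_i}(1+y_i/x_i)^{z_i}=\sum_\alpha\frac{y^\alpha}{\alpha!}C_\alpha(z),
\]
and they form a complete orthogonal system under $\E_x$. Thus $\E_{x+y}[g]=\sum_\alpha y^\alpha\E_x[gC_\alpha]/\alpha!$. This series vanishes for small $y$ with $\sum_iy_i=0$, so each of its homogeneous parts vanishes on that hyperplane.

Let $g_k$ be the projection of $g$ onto the polynomials of degree at most $k$. Then $\E_{x+y}[g_k]$ is the sum of the homogeneous parts up to degree $k$. The polynomial $x'\mapsto\E_{x'}[g_k]$ is therefore divisible by $|x'|-\la$. By the formula for factorial moments, the quotient equals $\E_{x'}[f_k]$ for a polynomial $f_k$. Since $\E_{x'}[S_\la f_k]=(|x'|-\la)\E_{x'}[f_k]$, completeness of the Poisson family gives $g_k=S_\la f_k$. By \eqref{eq:iso}, $\la\E_x[f_k^2]\le\E_x[g^2]$. As $g_k\to g$ pointwise, the recursion shows $f_k\to f$ pointwise, and Fatou's lemma proves \eqref{eq:coerc}.

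Integrating \eqref{eq:coerc} with respect to $\pi$ yields $\E[f^2]<\infty$. Finally,
\[
S_\la(\chi_kf)(z)=\chi_k(z)g(z)+k^{-1}\one_{\{|z|\le k\}}\sum_iz_if(z-e_i).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:mecke}, the last term has second moment at most $\la\E[f^2]/k$. Hence $S_\la(\chi_kf)\to g$ in $L^2(Z)$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lin}}
(i) For $m(z)=\mu_\pi+t(z-\la\mu_\pi)$ we find $c^\top Qc=\gamma+\tau^2-2t\la\tau^2+O(t^2)$, which proves the strict inequality.

For the lower bound fix $\theta$ and $m$, and let $g=S_\la(c^\top\theta-c^\top m)$. This function is centered and takes the value $-\la c^\top(\theta-m(0))$ on the event $\{Z=0\}$ of probability $e^{-\la}$. Hence
\[
\E[g^2]\ge\frac{\la^2\big(c^\top(\theta-m(0))\big)^2}{e^\la-1}.
\]
Now use \eqref{eq:iso} and integrate over $\theta$.

If $h$ is bounded and $\E_{\la\theta}[h]=\la\theta$ for all $\theta\in\Delta$, then
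\begin{equation}\label{eq:anyh}
v(\la,\pi)\le\la^{-1}\E[\Cov(h\mid\Theta)].
\end{equation}
Indeed, Lemma~\ref{lem:dual} gives this for $(1-\eps)\pi+\eps\Unif$, and both sides are continuous as $\eps\to0$. The upper bound is \eqref{eq:anyh} for the optimal rule in \eqref{eq:lin}.

(ii) With $\kappa=\gamma/\tau^2$, the optimal linear rule is
\[
h(z)=\la\mu_\pi+\alpha\,\frac{z-|z|\mu_\pi}{\kappa+|z|}
\]
for a constant $\alpha>0$. If $\pi$ is a Dirichlet law, its parameter is $\kappa\mu_\pi$, and the fraction equals $\E[\Theta\mid Z=z]-\mu_\pi$. The choice $\psi(\theta)=(\alpha-\la)(\theta-\mu_\pi)$ removes the last term of \eqref{eq:dual}. Thus $v_{\rm lin}\le c^\top vc$.

Conversely, suppose equality holds. By \eqref{eq:anyh}, $\E[\Var(c^\top h+tS_\la f\mid\Theta)]$ is then minimal at $t=0$ for every finitely supported $f$. By \eqref{eq:adj}, this means $\E[D_\Theta(c^\top h)(Z)\mid Z]=0$, that is,
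\[
c^\top\E[\Theta\mid Z]=c^\top\frac{Z+\kappa\mu_\pi}{|Z|+\kappa}.
\]
For $I=2$ we have $c_1\ne c_2$. Taking $Z=ke_1$ gives $\E[\Theta_1^{k+1}]/\E[\Theta_1^k]=(k+\kappa\mu_{\pi,1})/(k+\kappa)$ for all $k$. These are the moments of a beta law.

(iii) Let $m(z)$ be a support point of $\pi$ closest to $z/\la$. By Chernoff's bound, $m(Z)$ and all $m(Z+e_i)$ equal $\Theta$ outside an event whose probability is exponentially small in $\la$. This gives the first statement.

Next, $v_{\rm lin}=\la\tau^2a_\la/(1-a_\la)$ with $a_\la=\E[\kappa/(\kappa+N)]$. Taking expectations in
\[
\frac1{N+\kappa}=\frac1{N+1}+\frac{1-\kappa}{(N+1)(N+2)}+O\Big(\frac1{(N+1)(N+2)(N+3)}\Big)
\]
gives $a_\la=\kappa/\la+\kappa(1-\kappa)/\la^2+O(\la^{-3})$, and the second statement follows. \qed

\subsection*{Proof of Theorem~\ref{thm:clt}}
It suffices to treat an arbitrary sequence of tables. We write $x\lesssim y$ if $x\le CL^Cy$ with $C$ depending only on $I$. In particular, $d\lesssim1$.

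Extend the sample to an infinite i.i.d.\ sequence, and let $Z_j[k]$ be the counts among its first $k$ members. Let $n^\circ$ be an independent Poisson variable with mean $n$. The vectors $Z_j^\circ=Z_j[n^\circ]$ are independent and follow the model of Section~\ref{sec:one}. For large $n$ and all light $j$, the bound $\la_j^k/k!\le\la_j(eL/k)^k$ gives
\begin{equation}\label{eq:tail}
\E\big[(1+|Z_j^\circ|)^2\one_{\{|Z_j^\circ|\ge L^2\}}\big]\le\la_jn^{-2}.
\end{equation}
We pass between the two sampling schemes by a standard coupling, cf.\ Penrose (2003, Section~2.5).

\begin{lemma}\label{lem:depois}
Let $f_j$ be real functions with $|f_j(z+e_i)-f_j(z)|\le M$ for all $i,j,z$. Put
\[
\Phi(k)=\sum_{\light}f_j(Z_j[k]),\qquad a=\sum_{\light}q_j\E[D_{\theta_j}f_j(Z_j^\circ)].
\]
Then
\[
\|\Phi(n)-\E[\Phi(n^\circ)]\|_{L^4}\lesssim M\sqrt n,\qquad
\|\Phi(n^\circ)-\Phi(n)-a(n^\circ-n)\|_{L^2}\lesssim Mn^{1/4}.
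\]
\end{lemma}

\begin{proof}
Replacing one observation changes $\Phi(n)$ by at most $2M$. So the first bound follows from the bounded differences inequality and $\E|\Phi(n^\circ)-\Phi(n)|\le M\sqrt n$.

Given the first $k$ observations, $\Phi(k+1)-\Phi(k)$ has mean $a_k=\sum_{\light}q_jD_{\theta_j}f_j(Z_j[k])$. The sum of the martingale differences $\Phi(k+1)-\Phi(k)-a_k$ between $n$ and $n^\circ$ has second moment at most $M^2\E|n^\circ-n|\le M^2\sqrt n$. The sequence $a_k$ has the same form as $\Phi(k)$, with $2ML/n$ in place of $M$. Hence $\|a_n-a\|_{L^4}\lesssim M/\sqrt n$ and $|a_k-a_n|\le2ML|k-n|/n$. The sum of $a_k-a$ between $n$ and $n^\circ$ therefore has $L^2$-norm $\lesssim M$.
\end{proof}

\emph{Step 1: The regression coefficients.} We have $\hat\beta=(\hat A+\rho\Id)^{-1}\hat B$, where
\[
\hat A=\frac1n\sum_{\light}W_j(Z_j)\sq,\qquad\hat B=\frac1n\sum_{\light}W_j(Z_j)Z_j^\top.
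\]
Let $A$ and $B$ be the expectations of these sums with $Z_j^\circ$ in place of $Z_j$, and let $\beta_n=(A+\rho\Id)^{-1}B$. Note that $\|W_j(z)\|\le|z|+\la_j$, that $W_j(z)=0$ for $|z|>L^2+1$, and that $\E[W_j(Z_j^\circ)]=0$. Thus every summand is $\lesssim1$, and so are $\|A\|$, $\|B\|$ and $\|\hat B\|$. In particular, $\hat\beta$, $\hat\beta^{(t)}$ and $\beta_n$ have norm $\lesssim\rho^{-1}$. Lemma~\ref{lem:depois}, applied to each entry, gives
\begin{equation}\label{eq:conc}
\|\hat A-A\|_{L^4}+\|\hat B-B\|_{L^4}+\Big\|\frac1n\sum_{\light}W_j(Z_j)\Big\|_{L^4}\lesssim n^{-1/2}.
\end{equation}
Deleting one observation changes $\hat A$ and $\hat B$ by $\lesssim1/n$. The identity
\[
\hat\beta-\beta_n=(\hat A+\rho\Id)^{-1}\big(\hat B-B-(\hat A-A)\beta_n\big)
\]
and its analogue for $\hat\beta^{(t)}$ now yield
\begin{equation}\label{eq:stab}
\|\hat\beta-\beta_n\|_{L^4}\lesssim n^{-1/2}\rho^{-2},\qquad\max_t\|\hat\beta-\hat\beta^{(t)}\|\lesssim n^{-1}\rho^{-2}.
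\end{equation}

\emph{Step 2: The covariance belonging to $\beta_n$.} Let $Q_n(\beta)=\sum_{\light}q_jQ(\la_j,\theta_j,\beta^\top\varphi_j)$. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:Qn}
Q_n(\beta)=\sum_{\light}q_j\diag(\theta_j)-\beta^\top B-B^\top\beta+\beta^\top A\beta.
\end{equation}
So $\beta_n$ minimizes $\tr Q_n(\beta)+\rho\|\beta\|^2$. Comparison with $\beta=0$ shows $\|\beta_n\|\le\rho^{-1/2}$. Let $V_n'$ be the contribution of the light columns to $V_n$. We claim that
\begin{equation}\label{eq:QV}
Q_n(\beta_n)-V_n'\to0.
\end{equation}

In class $b$ we have $0\le\la_j-b/L<1/L$. Comparing the Poisson probabilities term by term gives $Q(\la_j,\theta,m)\ge e^{-1/L}Q(b/L,\theta,m)$. Since $\beta_n^\top\varphi_j$ is the same function throughout a class,
\[
Q_n(\beta_n)\ge e^{-1/L}\sum_{\light}q_j\,v\big(b(j)/L,\pi_{b(j)}\big)=V_n'+o(1),
\]
by the uniform continuity of $v$.

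For the opposite direction fix $\eps\in(0,1)$. By compactness and continuity, there is a finite family of finitely supported functions which contains, for each $(\la,\pi)\in[0,1/\eps]\times\mathcal P$, an $m$ with $\tr Q(\la,\pi,m)\le\tr v(\la,\pi)+\eps$. In a class with $b/L\le1/\eps$ we use the member belonging to $(b/L,\pi_b)$. Replacing $b/L$ by $\la_j$ changes $Q(\cdot,\theta_j,m)$ by $o(1)$, uniformly in $j$.

In the other classes we use $m(z)=(L/b)z\one_{\{|z|\le L^2\}}$. By \eqref{eq:tail}, the truncation is negligible, so that
\[
\tr Q(\la_j,\theta_j,m)-\tr\Sigma(\theta_j)\le(1-\la_jL/b)^2+2\la_j(L/b)^2+o(1)\le5\eps+o(1).
\]
For large $n$ these choices are of the form $\beta^\top\varphi_j$, and $\rho\|\beta\|^2\to0$. Hence $\tr Q_n(\beta_n)\le\tr V_n'+5\eps+o(1)$. Together with the matrix lower bound this proves \eqref{eq:QV}.

\emph{Step 3: The light columns.} Their contribution to $np^*$ is
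\[
\sum_{\light}\Big(Z_j-\sum_{t:Y_t=j}(\hat\beta^{(t)})^\top\varphi_j(Z_j-e_{X_t})+q_j\sum_{t=1}^n(\hat\beta^{(t)})^\top\varphi_j(Z_j^{(t)})\Big).
\]
Replacing $\hat\beta^{(t)}$ by $\hat\beta$ costs $\lesssim\rho^{-2}$, by \eqref{eq:stab}. Replacing $Z_j^{(t)}$ by $Z_j$ in the last sum affects only $j=Y_t$ and costs $\lesssim\rho^{-1}$, because $q_j\le L/n$. This leaves $\sum_{\light}(Z_j-\hat\beta^\top W_j(Z_j))$. Replacing $\hat\beta$ by $\beta_n$ costs $\lesssim\rho^{-2}$ in $L^2$, by \eqref{eq:conc} and \eqref{eq:stab}.

The functions $h_j(z)=z-\beta_n^\top W_j(z)$ have increments $\lesssim\rho^{-1/2}$. By Lemma~\ref{lem:depois}, the contribution thus equals
\[
\sum_{\light}h_j(Z_j^\circ)-a(n^\circ-n)+o_{L^2}(\sqrt n),\qquad a=\frac1n\sum_{\light}\E\big[h_j(Z_j^\circ)(|Z_j^\circ|-\la_j)\big],
\]
where the formula for $a$ is \eqref{eq:adj} with $f=1$. Let $\iota\in\R^d$ be the vector of ones. For $|z|\le L^2$ we have $W_j(z)^\top\iota=|z|-\la_j$. So \eqref{eq:tail} gives
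\[
a=(B-A\beta_n)^\top\iota+o(1)=\rho\beta_n^\top\iota+o(1)=o(1).
\]
The term $a(n^\circ-n)$ is therefore $o_{L^2}(\sqrt n)$ as well.

\emph{Step 4: The heavy columns.} With $\eta_t=(e_{X_t}-\theta_{Y_t})\one_{\{Y_t\text{ heavy}\}}$, their contribution to $np^*$ is
\[
\sum_{\heavy}\la_j\theta_j+\sum_{t=1}^n\eta_t+\frac1{n-1}\sum_{s\ne t}U_{st},\qquad
U_{st}=\sum_{\heavy}\big(q_j-\one_{\{Y_t=j\}}\big)\Big(\frac{e_{X_s}\one_{\{Y_s=j\}}}{q_j}-\theta_j\Big).
\]
The kernel $-U_{st}$ is obtained from $e_{X_s}\one_{\{Y_s=Y_t\text{ heavy}\}}/q_{Y_t}$ by centering in both arguments. Hence $\E\|U_{st}\|^2$ is at most the number of heavy columns, which is at most $n/L$. Terms belonging to different unordered pairs are orthogonal, so the last summand has second moment at most $4n/L$. Replacing $\sum_{t\le n}\eta_t$ by $\sum_{t\le n^\circ}\eta_t$ causes an error with second moment at most $\sqrt n$.

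\emph{Step 5: Conclusion.} We have shown that
\[
\sqrt n(p^*-\mu)=\frac1{\sqrt n}\sum_{\light}\big(h_j(Z_j^\circ)-\la_j\theta_j\big)+\frac1{\sqrt n}\sum_{t\le n^\circ}\eta_t+o_{L^2}(1).
\]
The light terms and the compound Poisson sum are independent and centered. Their total covariance is $V_n+o(1)$ by \eqref{eq:QV}, which proves $n\Cov(p^*)-V_n\to0$.

The compound Poisson sum is distributed as a sum of $n$ i.i.d.\ centered vectors with uniformly bounded third moments. From $\|h_j(z)-\la_j\theta_j\|\le(1+\|\beta_n\|)(|z|+\la_j)$ we get
\[
\sum_{\light}\E\|h_j(Z_j^\circ)-\la_j\theta_j\|^3\lesssim n\rho^{-3/2}.
\]
Lyapunov's theorem therefore applies along every subsequence on which the bounded sequence $V_n$ converges. This proves the normal approximation.

Finally, the light part of $\hat V_n$ is the right-hand side of \eqref{eq:Qn} with $Z_j/n,\hat A,\hat B,\hat\beta$ in place of $q_j\theta_j,A,B,\beta$. By \eqref{eq:conc} and \eqref{eq:stab}, its $L^1$-distance from $Q_n(\beta_n)$ is $\lesssim n^{-1/2}\rho^{-3}$. The heavy part is consistent because $\E\|Z_j/\la_j-\theta_j\|^2\le1/L$ for heavy $j$. \qed

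\subsection*{Proof of Theorem~\ref{thm:eff}}
We use the inequality of Anderson (1955): a centered Gaussian vector $\xi$ satisfies $\E[\ell(\xi+y)]\ge\E[\ell(\xi)]$ for all $y$. It implies that $\ell[V]$ is monotone in $V$.

All partitions below consist of finitely many intervals, and their cut points are not atoms of $\Lambda$. For an interval $H$ let $\pi_H$ be the law of $\Theta$ given $\Lambda\in H$, chosen arbitrarily if this event is null. Let $H(\Lambda)$ be the interval containing $\Lambda$. Along refining partitions with mesh tending to zero, martingale convergence gives
\begin{equation}\label{eq:mart}
\pi_{H(\Lambda)}\to\pi_\Lambda\quad\text{weakly, almost surely.}
\end{equation}

\emph{Step 1: Part (i).} Put $\la_j'=b(j)/L$ for light columns and $\la_j'=\la_j$ for heavy ones. The measures $\sum_jq_j\delta_{(\la_j',\theta_j)}$ still converge to $G$. Fix a partition of $[0,\infty]$ and points $\la_H\in H$. Write $\sum_{j:\la_j'\in H}q_j\delta_{\theta_j}=q_{n,H}\pi_{n,H}$ with $\pi_{n,H}\in\mathcal P$. No class is split between two intervals, and $v(\la,\delta_\theta)=\Sigma(\theta)$ for all $\la$. Uniform continuity and concavity of $v$ thus give
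\[
V_n\le\sum_Hq_{n,H}\,v(\la_H,\pi_{n,H})+(\eps+o(1))\Id,
\]
where $\eps$ tends to zero with the mesh. The sum converges to $\sum_HP(\Lambda\in H)v(\la_H,\pi_H)$. By \eqref{eq:mart}, this tends to $V(G)$ as the partition is refined. For equiprobable columns, $V_n=v(n/J,J^{-1}\sum_j\delta_{\theta_j})+O(1/L)$, and Lemma~\ref{lem:cont} gives $V_n\to V(G)$.

\emph{Step 2: The upper bound in (ii).} Choose $r_k\downarrow0$, $n_k\uparrow\infty$ and tables in $\mathcal U_{n_k}(r_k)$ whose risks converge to the iterated limit for $p^*$. Their profiles converge to $G$. By (i), their matrices $V_{n_k}$ converge along a subsequence to some $V\le V(G)$. Theorem~\ref{thm:clt} and Lemma~\ref{lem:bias} give convergence in law together with the second moments. So the risks tend to $\ell[V]\le\ell[V(G)]$.

\emph{Step 3: Priors for the lower bound.} By monotone convergence we may take $\omega$ bounded, so that $\ell$ is uniformly continuous. We may also give the statistician a Poisson number of observations with mean $n'=n+n^{2/3}$, since this number is at least $n$ with probability tending to one. Replacing $n$ by $n'$ changes the profiles and the losses by $o(1)$, uniformly. We write $n$ for $n'$ from now on. The $Z_j$ are then independent Poisson vectors.

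Fix $r,\eps>0$ and a number $\la_0\ge2/\eps$ which is not an atom of $\Lambda$. For a partition of $[0,\la_0]$ and $\eps'>0$ put $\pi_H'=(1-\eps')\pi_H+\eps'\Unif$. Let $G'$ arise from $G$ by replacing $\pi_\la$ with $\pi_H'$ for $\la\in H$. By \eqref{eq:mart}, we can arrange that
\[
d_{BL}(G',G)<r/2\qquad\text{and}\qquad V(G')\ge V(G)-\eps\Id.
\]
By Lemma~\ref{lem:dual}, continuity in $\la$ and compactness, we can subdivide the intervals, keeping their measures $\pi_H'$, and choose on each of them a function $\psi_H$ such that
\[
(R+K+K^\top-F)(\la)\ge v(\la,\pi_H')-\eps\Id\qquad\text{for }\la\in H.
\]
With $\Gamma_+=\E[\Sigma(\Theta)\one_{\{\Lambda>\la_0\}}]$, set
\[
\bar R=\E[R(\Lambda)\one_{\{\Lambda\le\la_0\}}],\quad
\bar K=\E[K(\Lambda)\one_{\{\Lambda\le\la_0\}}]+\Gamma_+,\quad
\bar F=\E[F(\Lambda)\one_{\{\Lambda\le\la_0\}}]+\Gamma_+.
\]
Since $v(\la,\pi)\le\Gamma(\pi)+\eps\Id$ for $\la>\la_0$, we obtain
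\begin{equation}\label{eq:bar}
\bar R+\bar K+\bar K^\top-\bar F\ge V(G)-2\eps\Id.
\end{equation}

Let $\theta_j^0$ be the conditional laws of $P_n$. For fixed $u\in\R^I$ and large $n$, define a prior with independent columns by
\[
\theta_j\sim\big(1+u^\top\psi_H/\sqrt n\big)\,\pi_H'\quad\text{if }\la_j\in H,\qquad
\theta_j=\theta_j^0+\Sigma(\theta_j^0)u/\sqrt n\quad\text{if }\la_j>\la_0.
\]
The random columns have weights $q_j\le\la_0/n$. By Chebyshev's inequality the profile converges to $G'$ in probability, so the prior probability of $\mathcal U_n(r)$ tends to one. The maximal risk $\mathcal R_n$ of an estimator $T_n$ over $\mathcal U_n(r)$ is therefore at least its Bayes risk minus $o(1)$.

\emph{Step 4: Likelihood and posterior.} Let $P_{n,u}$ be the marginal law of the data under this prior, and let $s_j$ be the function $s$ of the interval containing $\la_j$. Then
\[
\frac{dP_{n,u}}{dP_{n,0}}=\prod_{j:\la_j\le\la_0}\Big(1+\frac{u^\top s_j(Z_j)}{\sqrt n}\Big)\prod_{t:\la_{Y_t}>\la_0}\Big(1+\frac{u^\top(e_{X_t}-\theta^0_{Y_t})}{\sqrt n}\Big).
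\]
Under $P_{n,0}$ the scores in these products are bounded, centered and independent, with a Poisson number of them in the second product. The covariance of their sum is $n\bar F+o(n)$. A Taylor expansion, Chebyshev's inequality and the central limit theorem give
\begin{equation}\label{eq:lan}
\log\frac{dP_{n,u}}{dP_{n,0}}=u^\top\zeta_n-\tfrac12u^\top\bar Fu+o_{P_{n,0}}(1),\qquad\zeta_n\stackrel{\mathcal D}{\to}\zeta\sim\mathcal N(0,\bar F).
\end{equation}

Given the data, the $\theta_j$ remain independent. For $\la_j\in H$, Bayes' formula yields, uniformly in $j$ and $Z_j$,
\begin{align*}
\E_u[\theta_j\mid Z_j]&=\E_0[\theta_j\mid Z_j]+\Cov_0(\theta_j,\psi_H(\theta_j)\mid Z_j)\,u/\sqrt n+O(1/n),\\
\Cov_u(\theta_j\mid Z_j)&=\Cov_0(\theta_j\mid Z_j)+O(n^{-1/2}).
\end{align*}
The law of each such $Z_j$ differs from that for $u=0$ by $O(n^{-1/2})$ in total variation.

Let $M_n$ be the posterior mean of $\mu$ for $u=0$. By Chebyshev's inequality, the posterior mean and covariance of $\sqrt n(\mu-M_n)$ under the prior $u$ converge in $P_{n,u}$-probability to $\bar Ku$ and $\bar R$. The random summands $\sqrt nq_j\theta_j$ are bounded by $\la_0/\sqrt n$. By Lindeberg's theorem, the posterior law thus converges weakly, in probability, to $\mathcal N(\bar Ku,\bar R)$.

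Put $T_n'=\sqrt n(T_n-M_n)$ and $\bar\ell(y)=\int\ell(y-x)\,\mathcal N(0,\bar R)(dx)$. The translates of $\ell$ are uniformly bounded and equicontinuous. Hence the Bayes risk is $\E_{n,u}[\bar\ell(T_n'-\bar Ku)]+o(1)$. With \eqref{eq:lan} we conclude that, for every $u$ and every $k>0$,
\begin{equation}\label{eq:bayes}
\mathcal R_n\ge\E_{n,0}\Big[\one_{\{\|\zeta_n\|<k\}}e^{u^\top\zeta_n-u^\top\bar Fu/2}\,\bar\ell(T_n'-\bar Ku)\Big]-o(1).
\end{equation}

\emph{Step 5: Averaging over $u$.} The expectation in \eqref{eq:bayes} is at most $e^{k\|u\|}\sup\ell$. By dominated convergence we may integrate \eqref{eq:bayes} against the density $\phi$ of $\mathcal N(0,\eps^{-1}\Id)$. As a function of $u$, the product $e^{u^\top y-u^\top\bar Fu/2}\phi(u)$ is a multiple $g(y)$ of a Gaussian density with covariance $F_\eps^{-1}$, where $F_\eps=\bar F+\eps\Id$. The function $g$ is continuous, and $\E[g(\zeta)]=1$ by Fubini's theorem. Anderson's inequality gives
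\[
\liminf_n\mathcal R_n\ge\E\big[g(\zeta)\one_{\{\|\zeta\|<k\}}\big]\;\ell\big[\bar R+\bar KF_\eps^{-1}\bar K^\top\big],
\]
and the first factor tends to one as $k\to\infty$. Expanding $(\bar K-F_\eps)F_\eps^{-1}(\bar K-F_\eps)^\top\ge0$ and using \eqref{eq:bar}, we find
\[
\bar R+\bar KF_\eps^{-1}\bar K^\top+3\eps\Id\ge V(G).
\]
Since $\ell$ is bounded and uniformly continuous, $\ell[V+3\eps\Id]-\ell[V]\to0$ uniformly in $V$ as $\eps\to0$. Therefore $\liminf_n\mathcal R_n\ge\ell[V(G)]$ for every $r>0$ and every sequence $T_n$. \qed

\subsection*{Proof of Corollary~\ref{cor}}
(i) This follows from Lemma~\ref{lem:cont} and the concavity of $\theta\mapsto\Sigma(\theta)$.

(ii) Lemma~\ref{lem:cont} and Proposition~\ref{prop:lin}(i) give
\[
\E\Big[\frac{\Lambda}{e^\Lambda-1}\Cov(\Theta\mid\Lambda)\Big]\le V(G)-\E[\Sigma(\Theta)]\le\E\big[\one_{\{\Lambda<\infty\}}\Cov(\Theta\mid\Lambda)\big],
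\]
where the fraction is read as $1$ at zero and as $0$ at infinity. This proves the first equivalence. For the second, write
\[
\Sigma(\E[\Theta])-V(G)=\Cov(\E[\Theta\mid\Lambda])+\E\big[\Sigma(\mu_{\pi_\Lambda})-v(\Lambda,\pi_\Lambda)\big].
\]
Both terms are positive semi-definite. For $\Lambda>0$ the last integrand vanishes exactly when $\pi_\Lambda$ is a point mass, by Proposition~\ref{prop:lin}(i) and the definition of $v(\infty,\cdot)$.

(iii) Sufficiency follows from (i) and Theorem~\ref{thm:clt}. Conversely, suppose that $\sum_j\min(q_j,1/n)=\int\min(1,1/\la)\,dG_n$ stays away from zero along a subsequence. Order the columns by probability and let $\theta_j$ alternate between $e_1$ and $e_2$. Along a further subsequence the profiles converge to some $G$ with $G(\Lambda<\infty)>0$.

On any bounded interval of values of $\la_j$, the two types of columns have the same total probability up to $O(1/n)$. Thus $\pi_\Lambda=(\delta_{e_1}+\delta_{e_2})/2$ on $\{\Lambda<\infty\}$. It follows that $\E[\Sigma(\Theta)]=0$, while $V(G)\ne0$ by (ii). The matrix $\Gamma$ depends continuously on the profile. Estimators with the property in (iii) would therefore have local minimax risk zero at $G$ for $\ell(x)=\min(\|x\|,1)$, contradicting Theorem~\ref{thm:eff}(ii). \qed

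\end{document}
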